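\documentclass[a4paper,12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\step}[1]{\par\smallskip\noindent{\it Step #1.}}

\begin{document}
\title{Sharp bands and tests for one varying coefficient in tail index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In varying coefficient tail index regression, a coefficient function is tested through its maximum deviation, scaled by a second moment of the covariates. We ask which feature of the covariates determines how precisely one coefficient function can be located, once the error of the Pareto approximation is counted. The answer is a moment of order $m=2+1/\rho$, where $\rho$ is the second-order exponent. We find, with exact constants, the narrowest simultaneous confidence band and the smallest detectable departures from sparsity and constancy. When the other coefficients may vary enough, these constants depend on the design only through the $L^m$ distance from the tested covariate to the span of the others. Our optimal procedures give each observation its own threshold, which changes with the coefficient being tested. An uncorrelated covariate can widen the optimal band by an arbitrary factor, and a tested covariate with power tails of index below $m$ changes the polynomial rate of detection.
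\end{abstract}

\noindent{\it Confidence band, Exact minimax constant, Hypothesis testing, Tail index regression, Varying coefficient model}

\section{Introduction}

Insurance claims, market losses and abnormal clinical measurements are often described by a Pareto-type distribution $1-F(y)=y^{-1/\gamma}\mathcal L(y)$, where $\mathcal L$ is slowly varying. The extreme value index $\gamma>0$ is estimated from the observations above a threshold (Hill 1975), and the attainable accuracy depends on how quickly $\mathcal L$ settles down. If $\mathcal L(y)=c_0+O(y^{-\rho/\gamma})$, the best rate is $n^{-\rho/(2\rho+1)}$ (Hall and Welsh 1984). Drees (2001) gave close upper and lower bounds for the corresponding minimax risk.

Tail index regression lets $\gamma$ depend on covariates. Wang and Tsai (2009) studied a log-linear model. Their theory is expressed through the Gram matrix of the covariates of the exceedances, whose degeneracy was analyzed by Yang (2025). For nonparametric models, uniform rates were obtained by Goegebeur et al.\ (2015) and Yoshida (2022). Trends in time were tested by de Haan and Zhou (2021), and Li and Peng (2026) constructed uniform bands under conditions that make the bias negligible.

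Ma et al.\ (2019) introduced the varying coefficient model $\log\gamma(x,t)^{-1}=x^\top\theta(t)$. For one component $\theta_j$, Momoki and Yoshida (2022) proposed maximum deviation tests of
\[
{\rm H}_{0{\rm Z}}:\theta_j(\cdot)\equiv0\qquad\text{and}\qquad{\rm H}_{0{\rm C}}:\theta_j(\cdot)\text{ is constant}.
\]
They use the same exceedances for every $j$, scale the deviation by a second moment of $X_j$, and take the bias to be zero. In their application, covariates with many outliers are replaced by normal scores. These choices raise a question: when the bias is counted, how much information do the covariates carry about one coefficient function, and which observations carry it?

Second moments do not give the answer, for the following informal reason. The slowly varying function can cancel a small change $D$ in $\log\gamma$ everywhere except in a top fraction of order $|D|^{1/\rho}$. An observation therefore carries information of order $D^2|D|^{1/\rho}=|D|^m$, where
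\[
m=2+1/\rho,
\]
and $D$ is linear in the covariates. We turn this into exact results. Theorem \ref{thm1} gives the minimax width of a confidence band at each location, for every H\"older smoothness and every dimension. Theorem \ref{thm2} relates it to an $L^m$ projection of $X_j$ on the other covariates. Theorem \ref{thm3} gives the exact detection boundary for ${\rm H}_{0{\rm Z}}$ and ${\rm H}_{0{\rm C}}$. Theorem \ref{thm4} shows that $m$ is also the tail index of $X_j$ at which the rate changes.

The rate in Theorems \ref{thm1} and \ref{thm3} is the one suggested by the usual balance of bias and variance. The contribution is the constant, its geometry, and procedures that attain it without knowing the design. To our knowledge, the constant is new even for a model with only a varying intercept.

Several ideas come from other settings. For Gaussian regression, exact sup-norm constants are due to Korostelev (1993), their link with optimal recovery to Donoho (1994), and design-dependent widths to Ga\"iffas (2007). The testing counterparts are due to Lepski and Tsybakov (2000) and D\"umbgen and Spokoiny (2001). Our weights are soft-thresholded like those of Sacks and Ylvisaker (1978) for approximately linear models, and at fixed covariates they have the shape of the optimal kernel of Cs\"org\H{o} et al.\ (1985). Design criteria with powers below two occur in the nonregular models of Lin et al.\ (2019). Our preliminary estimator uses the double logarithm regression of Nicolau and Rodrigues (2024).

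Section \ref{sec2} describes the model and the estimator, and Section \ref{sec3} establishes its optimality. Section \ref{sec4} treats the tests, and Section \ref{sec5} gives two examples. The proofs are in the Appendix.

\section{Model and method}\label{sec2}

\subsection{Varying coefficients with a second-order bound}

We observe $n$ independent copies of $(Y,X,T)$, where $Y>0$, $X=(X_0,\ldots,X_p)^\top$ with $X_0=1$, and $T\in[0,1]^q$ with $q\ge1$. The pair $(X,T)$ has an unknown density $f$ with respect to $\mu(dx)\,dt$, where $\mu$ is a probability measure. Let
\begin{equation}
\log\gamma(x,t)^{-1}=x^\top\theta(t),\qquad Z=\gamma(X,T)^{-1}\log Y.\tag{2.1}
\end{equation}
For constants $A,\rho>0$ and $B>1$, the conditional survival function of $Z$ is assumed to satisfy, for $z\ge B$,
\begin{equation}
\begin{gathered}
S(z\mid x,t)=c_0(x,t)\exp\Big\{-z+\int_z^\infty(e^{\eta(u;x,t)}-1)\,du\Big\},\\
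|\eta(z;x,t)|\le Ae^{-\rho z}.
\end{gathered}\label{2.2}\tag{2.2}
\end{equation}
Thus $Z$ has hazard rate $e^\eta$. This is the von Mises form of the second-order condition, and it implies $\mathcal L(y;x,t)=c_0(x,t)+O(y^{-\rho/\gamma(x,t)})$. The function $\eta$ need only be measurable. The design enters through the measure
\[
\pi_t(dx)=c_0(x,t)f(x,t)\,\mu(dx).
\]
For $s>0$ and $s_0=\lceil s\rceil-1$, smoothness is measured by
\[
[\varphi]_s=\sup_{u\ne u'}|\nabla^{s_0}\varphi(u)-\nabla^{s_0}\varphi(u')|\,/\,|u-u'|^{s-s_0},
\]
where $|\cdot|$ is the Euclidean norm and the supremum is over the domain of $\varphi$.

\subsection{Information about one coefficient}

Fix $j\in\{0,\ldots,p\}$ and a closed cube $\T\subset(0,1)^q$ of positive volume. Let $\Omega_R=\{u\in\mathbb R^q:|u|\le R\}$ and $\Omega_\infty=\mathbb R^q$. For $\ell\in(0,\infty)^{p+1}$, call $g:\Omega_R\to\mathbb R^{p+1}$ \emph{feasible} if $g_j(0)=1$ and $[g_k]_s\le\ell_k$ for all $k$. For a measure $\nu$, define
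\begin{equation}
\I_R(\nu,\ell)=\inf_{g\text{ feasible}}\int_{\Omega_R}\int|x^\top g(u)|^m\,\nu(dx)\,du.\label{2.3}\tag{2.3}
\end{equation}
We write $L=\log n$, $\psi(v)=|v|^{m-1}\sgn v$, and
\[
r_n=(L/n)^{s/(sm+q)},\qquad d_n^2=\frac{2qL}{sm+q},\qquad\kappa=\frac{2\rho^2}{(1+\rho)(1+2\rho)}.
\]
Both the optimal width and the detection boundary will have the form
\begin{equation}
\delta_n(t;a,\ell)=\left\{\frac{a^{1/\rho}d_n^2}{\kappa\,n\,\I_\infty(\pi_t,\ell)}\right\}^{s/(sm+q)},\label{2.4}\tag{2.4}
\end{equation}
for different choices of $a>0$ and $\ell$.

\subsection{Estimator, bandwidths and thresholds}

Split the sample into two blocks of size $n_1=\lfloor n/L\rfloor$ and a main block of size $N=n-2n_1$. Each of the following stages uses its own block. The first two are preliminary. With Euler's constant $\gamma_E$, put
\[
\chi(z)=-\gamma_E-\max\{-L,\min(L,\log z)\}.
\]

\emph{Stage 1.} Let $z_1=\sqrt L$ and $\alpha_n=\exp(-L^{1/3})$. Divide $[0,1]^q$ into cubes $Q$ of side $1/\lceil e^{z_1}\rceil$. For each $v\in e^{-z_1}\mathbb Z^{p+1}\cap[-2B,2B]^{p+1}$, keep the observations with $T_i\in Q$ and $Z_i(v):=e^{X_i^\top v}\log Y_i>z_1$, and give each the weight $e^{z_1}/(n_1|Q|)$. Let $\nu_{Q,v}$, $G_{Q,v}$ and $\zeta_{Q,v}$ be the weighted sums of the point masses at $X_i$, of $X_iX_i^\top$, and of $X_i\chi(Z_i(v)-z_1)$, respectively. Choose $v$ to minimize
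\begin{equation}
\{|\zeta_{Q,v}|+\alpha_n(1+\tr G_{Q,v})\}/\lambda_{\min}(G_{Q,v}).\label{2.5}\tag{2.5}
\end{equation}
For $t\in Q$, set $\bar\theta(t)=v$ and $\widehat\pi_t=\nu_{Q,v}$.

\emph{Stage 2.} Let $z_2=\rho^{-1}\log(1/r_n)$ and $\bar Z_i=Z_i(\bar\theta(T_i))$. Divide $[0,1]^q$ into cubes of side $1/\lceil r_n^{-1/s}\rceil$. On each cube, use the observations with $\bar Z_i>z_2$ to fit $X_i^\top\widetilde\theta(T_i)$ to the responses $X_i^\top\bar\theta(T_i)+\chi(\bar Z_i-z_2)$ by least squares. Here the components of $\widetilde\theta$ are polynomials of degree at most $s_0$.

\emph{Stage 3.} Divide each cube of Stage 2 into $\lceil e^{z_1}\rceil^q$ equal cubic cells, and let $t$ be the center of a cell that meets $\T$. Let $g$ solve the convex problem (\ref{2.3}) with $\nu=\widehat\pi_t$ and $R=L$, and let $\widehat\I$ be its value. Define
\begin{equation}
\begin{gathered}
\Lambda=\int_{\Omega_R}\!\int x_j\psi(x^\top g(u))\,\nu(dx)\,du,\qquad K(u)=\frac1\Lambda\int x\,\psi(x^\top g(u))\,\nu(dx),\\
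\vartheta=\frac{\I_R(\nu,\ell)}{\Lambda},\qquad b_k=\sup_{[\varphi]_s\le1}\Big|\int_{\Omega_R}K_k\varphi\,du-I(k=j)\varphi(0)\Big|.
\end{gathered}\label{2.6}\tag{2.6}
\end{equation}
Let $\widehat\delta$ be (\ref{2.4}) with $N\widehat\I$ in place of $n\I_\infty(\pi_t,\ell)$, and take the bandwidth $h=\widehat\delta^{1/s}$. Set $D_i=\widehat\delta X_i^\top g((T_i-t)/h)$, with $D_i=0$ if $|T_i-t|>hL$. With $\widetilde Z_i=Z_i(\widetilde\theta(T_i))$, define
\[
w_i(z)=\sgn(D_i)\,(|D_i|-ae^{-\rho z})_+,\qquad\xi_i=w_i(\widetilde Z_i)-\int_{-\infty}^{\widetilde Z_i}w_i(z)\,dz.
\]
The estimator is
\begin{equation}
\widehat\theta_j(t)=\int_{\Omega_L}K(u)^\top\widetilde\theta(t+hu)\,du+\frac{2\rho\vartheta\widehat\delta}{(1+2\rho)d_n^2}\sum_i\xi_i.\label{2.7}\tag{2.7}
\end{equation}
At another point $t'$ of the cell, put $\widehat\theta_j(t')=\widehat\theta_j(t)+\widetilde\theta_j(t')-\widetilde\theta_j(t)$. The quantities $\widehat\delta$, $\vartheta$ and $b_k$ are held constant on each cell. All steps are well defined with probability tending to one, and otherwise the output is arbitrary.

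Observation $i$ contributes to (\ref{2.7}) only if
\begin{equation}
Y_i>(a/|D_i|)^{\widetilde\gamma_i/\rho},\qquad\widetilde\gamma_i=\exp\{-X_i^\top\widetilde\theta(T_i)\}.\label{2.8}\tag{2.8}
\end{equation}
The threshold is thus lowered for observations with a large leverage $|D_i|$ on the coefficient of interest.

\section{Asymptotic properties}\label{sec3}

\subsection{Conditions}

Fix $H=(H_0,\ldots,H_p)$ with positive entries and $0<\varsigma<\min(s,1)$. Let $\mathcal P$ be the class of laws satisfying the following conditions.
\begin{itemize}
\item[(C.1)] $|\theta_k|\le B$ and $[\theta_k]_s\le H_k$ on $[0,1]^q$ for every $k$.
\item[(C.2)] The bound (\ref{2.2}) holds, and $f$ and $c_0$ take values in $[1/B,B]$.
\item[(C.3)] The fixed measure $\mu$ has bounded support, and $\int xx^\top\mu(dx)$ is nonsingular.
\item[(C.4)] $|(c_0f)(x,t)-(c_0f)(x,t')|\le B|t-t'|^\varsigma$ for all $x,t,t'$.
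\end{itemize}
The covariates may be discrete or continuous, and no smoothness in $x$ is required. The constants $s,H,\rho,A,B$ are treated as known.

The lower bounds hold separately for each design. To state this, fix any density $f$ with values in $[1/B,B]$ whose $\varsigma$-H\"older constant in $t$ is at most some $B'<B$. Let $\mathcal P_f$ consist of the members of $\mathcal P$ with this density.

\subsection{The narrowest confidence band}

Write $\delta_n(t)=\delta_n(t;A,H)$. It depends on the underlying law through $\pi_t$.

\begin{theorem}\label{thm1}
{\rm(i)} Compute (\ref{2.7}) with $(a,\ell)=(A,H)$. Then $\sup_{t\in\T}|\widehat\delta(t)/\delta_n(t)-1|\to0$ in probability, uniformly over $\mathcal P$, and
\[
\inf_{P\in\mathcal P}P\Big(|\widehat\theta_j(t)-\theta_j(t)|\le(1+L^{-1/4})\widehat\delta(t)\text{ for all }t\in\T\Big)\to1.
\]
{\rm(ii)} For every $\epsilon\in(0,1)$ and every sequence of estimators $\check\theta_j$,
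\[
\inf_{P\in\mathcal P_f}P\Big(|\check\theta_j(t)-\theta_j(t)|\le(1-\epsilon)\delta_n(t)\text{ for all }t\in\T\Big)\to0.
\]
\end{theorem}

Since $\T$ is arbitrary, the band in (i) cannot be narrowed by a fixed factor on any subcube. The next theorem describes how its width depends on the covariates. Define
\[
J(t)=\min_{v:\,v_j=1}\int|x^\top v|^m\,\pi_t(dx),\qquad E_0=\inf\Big\{\int_{\mathbb R^q}|\varphi|^m:\varphi(0)=1,\ [\varphi]_s\le1\Big\},
\]
and let $v(t)$ attain the minimum. Then $J(t)^{1/m}$ is the distance in $L^m(\pi_t)$ from $x_j$ to the span of the other covariates.

\begin{theorem}\label{thm2}
For every $P\in\mathcal P$ and every $\ell$,
\[
J(t)\le\frac{\ell_j^{q/s}}{E_0}\,\I_\infty(\pi_t,\ell)\le\int|x_j|^m\,\pi_t(dx).
\]
The left inequality is an equality if $\ell_k\ge|v_k(t)|\ell_j$ for all $k$. The right inequality is an equality if and only if $\int x_k\psi(x_j)\,\pi_t(dx)=0$ for all $k\ne j$. If $s\le1$, then $E_0$ is attained by $(1-|u|^s)_+$, and
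\[
E_0={\rm vol}(\Omega_1)\,\frac{\Gamma(m+1)\Gamma(q/s+1)}{\Gamma(m+1+q/s)}.
\]
\end{theorem}

The other covariates therefore cost nothing precisely when they are orthogonal to $|X_j|^{1+1/\rho}\sgn X_j$. When $s\le1$ and $\ell_k\ge|v_k(t)|\ell_j$, the solution of (\ref{2.3}) is $g(u)=v(t)(1-\ell_j|u|^s)_+$. The thresholds (\ref{2.8}) then aim at an exceedance probability proportional to $c_0(x,t)|x^\top v(t)|^{1/\rho}$, and they rise to infinity at the edge of the window.

\section{Testing the structure of a coefficient function}\label{sec4}

\subsection{Testing method}

Let $H_j^*=H_j$ and $H_k^*=2H_k$ for $k\ne j$, and put
\[
\delta_n^*(t)=\delta_n(t;2A,H^*).
\]
The factors of two appear because $\eta$ and the other coefficients are unknown under both hypotheses. Compute (\ref{2.7}) with $(a,\ell)=(2A,H^*)$ and form the intervals $\widehat\theta_j(t)\pm\widehat c(t)$, $t\in\T$, where
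\[
\widehat c=\widehat\delta\,\Big\{\sum_{k\ne j}H_kb_k+\frac{(1/2+2\rho)\vartheta}{1+2\rho}+L^{-1/4}\Big\}.
\]
We reject ${\rm H}_{0{\rm Z}}$ if some interval misses zero, and we reject ${\rm H}_{0{\rm C}}$ if the intervals have no common point.

Both null hypotheses refer to $[0,1]^q$. The distances of a law from them are defined, respectively, as
\[
\sup_{t\in\T}\frac{|\theta_j(t)|}{\delta_n^*(t)}\qquad\text{and}\qquad\inf_{C_0\in\mathbb R}\,\sup_{t\in\T}\frac{|\theta_j(t)-C_0|}{\delta_n^*(t)}.
\]
For a test, let ${\rm E1}$ be the supremum of its Type I error probability over the null laws in $\mathcal P$. Let ${\rm E2}(c)$ be the supremum of its Type II error probability over the laws in $\mathcal P$ at distance at least $c$.

\begin{theorem}\label{thm3}
For each of ${\rm H}_{0{\rm Z}}$ and ${\rm H}_{0{\rm C}}$ and every $\epsilon\in(0,1)$, the following hold.

{\rm(i)} The above test satisfies ${\rm E1}+{\rm E2}(1+\epsilon)\to0$.

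{\rm(ii)} Every sequence of tests satisfies $\liminf\{{\rm E1}+{\rm E2}(1-\epsilon)\}\ge1$, even if $\mathcal P$ is replaced by $\mathcal P_f$.
\end{theorem}

In particular, the unknown constant in ${\rm H}_{0{\rm C}}$ has no first-order cost. The bias is far from negligible in this optimal test: the allowance for $\eta$ in $\widehat c$ is asymptotically $d_n/(4\rho)$ standard deviations of the estimator.

\subsection{Covariates with outliers}

Theorem \ref{thm2} suggests that the rate should change when $X_j$ has no moment of order $m$. Let $j\ge1$, suppose that the other coordinates are bounded under $\mu$, and suppose that for some $\tau>0$,
\[
\mu(x_j>u)\asymp\mu(x_j<-u)\asymp u^{-\tau}\qquad(u\to\infty).
\]
Here we consider all laws satisfying (C.1) and (C.2). Let ${\rm E}_n(\delta)$ be the infimum, over tests, of the sum of the two maximal error probabilities for ${\rm H}_{0{\rm Z}}$ against $\sup_{\T}|\theta_j|\ge\delta$.

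\begin{theorem}\label{thm4}
{\rm(i)} If $\tau<m$ and $\bar r_n=\{(\log\log n)^\tau/n\}^{s/(s\tau+q)}$, then
\[
\lim_{b\to\infty}\limsup_{n\to\infty}{\rm E}_n(b\bar r_n)=0,\qquad\lim_{b\downarrow0}\liminf_{n\to\infty}{\rm E}_n(b\bar r_n)=1.
\]
The first limit is attained by rejecting when $\max_i\log Y_i>L^2$.

{\rm(ii)} If $\tau>m$, then $\lim_{b\downarrow0}\liminf_{n\to\infty}{\rm E}_n(br_n)=1$.
\end{theorem}

Outliers thus improve on $r_n$ by a power of $n$ when $\tau<m$, and cannot improve on it when $\tau>m$. The first range includes covariates with finite variance, and with many more moments when $\rho$ is small. The gain relies on the link (2.1) being correct at the outlying values.

\section{Examples}\label{sec5}

The simulations of Momoki and Yoshida (2022) use the response law $S(z)=(1+A)e^{-z}/(1+Ae^{-z})$, in our notation. Here $\eta=-\log(1+Ae^{-z})$, so $\rho=1$ and $m=3$. If $f_T$ is the density of $T$, then
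\[
J(t)=(1+A)f_T(t)\min_{v:\,v_j=1}E[\,|X^\top v|^3\mid T=t].
\]
For $q=s=1$ and $H_k\ge|v_k(t)|H_j$, Theorem \ref{thm2} gives
\[
\delta_n(t)=\Big\{\frac{3AH_j\log n}{nJ(t)}\Big\}^{1/4},\qquad\delta_n^*(t)=\Big\{\frac{6AH_j\log n}{nJ(t)}\Big\}^{1/4}.
\]

The second example shows that the Gram matrix does not determine these quantities, even up to a bounded factor. Take $j=1$, $f=c_0=1$ and all $H_k=1$. Let $V$ be a random sign. Independently, let $U=\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each, and $U=0$ otherwise. Put
\[
X_1=(U+V)/\sqrt2,\qquad X_2=(U-V)/\sqrt2.
\]
Functions $g$ proportional to $(0,1,-1)^\top$ show that $\I_\infty\le2^{m/2}E_0$. If $X_2$ is dropped, or replaced by an independent copy, Theorem \ref{thm2} gives
\[
\I_\infty=E_0\,E|X_1|^m\ge2^{-m/2}\epsilon^{-1/(2\rho)}E_0.
\]
Every one of these designs has the identity as its Gram matrix. Yet including the uncorrelated covariate $X_2$ multiplies both $\delta_n$ and $\delta_n^*$ by at least $(2^{-m}\epsilon^{-1/(2\rho)})^{s/(sm+q)}$, which is unbounded as $\epsilon\to0$.

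All of these results are first-order asymptotics for a known, constant $\rho$. We have not studied finite-sample calibration or adaptation.

\section*{Appendix}

Throughout, $n$ is large. The letters $c$ and $C$ denote positive constants, and all orders and probability statements are uniform over the class considered. Taylor's formula and the equivalence of norms on polynomials give, on a unit ball or unit cube,
\begin{equation}
\max_{i\le s_0}\sup|\nabla^i\varphi|+[\varphi]_{\min(s,1)}\le C\Big\{\Big(\int|\varphi|^m\Big)^{1/m}+[\varphi]_s\Big\}.\label{A.1}\tag{A.1}
\end{equation}
For $w(z)=\sgn(D)(|D|-ae^{-\rho z})_+$, the substitution $u=e^{-z}$ gives
\begin{equation}
\begin{gathered}
\int we^{-z}dz=\frac{\rho\,\psi(D)}{(1+\rho)a^{1/\rho}},\qquad\int w^2e^{-z}dz=\frac{\kappa|D|^m}{a^{1/\rho}},\\
\int|w|\,ae^{-\rho z}e^{-z}dz=\frac1{2\rho}\,\frac{\kappa|D|^m}{a^{1/\rho}}.
\end{gathered}\label{A.2}\tag{A.2}
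\end{equation}

\begin{lemma}\label{lem1}
Suppose that $c|v|^m\le\int|x^\top v|^m\nu(dx)\le C|v|^m$ for all $v$, and let $R$ be large and finite.

{\rm(a)} Problem (\ref{2.3}) has a unique solution $g$, and $|g|\le C$ and $c\le\I_R\le C$.

{\rm(b)} We have $\I_R\le\I_\infty$. Some compactly supported feasible function on $\mathbb R^q$ has objective value at most $(1+CR^{s_0-s})\I_R$.

{\rm(c)} The quantities (\ref{2.6}) satisfy $0<\vartheta\le1$ and $\sum_k\ell_kb_k\le1-\vartheta$.
\end{lemma}

\begin{proof}
(a) A fixed, sufficiently wide bump shows that $\I_R\le C$. Every point of $\Omega_R$ lies in a unit ball inside $\Omega_R$. By (\ref{A.1}), feasible functions with bounded objective value therefore have uniformly bounded derivatives up to order $s_0$ and are equicontinuous. Existence follows from the Arzel\`a--Ascoli theorem, and uniqueness from strict convexity. Equicontinuity and $g_j(0)=1$ give $\I_R\ge c$.

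(b) The first claim follows by restriction. Let $\phi$ be smooth and supported in $\Omega_{1/2}$, with $0\le\phi\le1$ and $\phi(0)=1$. Multiplying $g$ by $\phi(\cdot/R)$ does not increase the objective. By the Leibniz rule and the derivative bounds in (a), it increases each seminorm by at most $CR^{s_0-s}$. A dilation by a factor $1+CR^{s_0-s}$ restores feasibility and multiplies the objective by the $q$th power of that factor.

(c) Put $\mathcal A(\varphi)=\iint\psi(x^\top g)\,x^\top\varphi\,d\nu\,du$. The first-order condition at $g$ says that $\mathcal A(\varphi)\ge\mathcal A(g)=\I_R$ for every feasible $\varphi$. Now suppose only that $[\varphi_k]_s\le\ell_k$ for all $k$. Adding $1-\varphi_j(0)$ to the $j$th component makes $\varphi$ feasible, so $\mathcal A(\varphi)+(1-\varphi_j(0))\Lambda\ge\I_R$. The same holds for $-\varphi$, whence
\[
|\mathcal A(\varphi)-\Lambda\varphi_j(0)|\le\Lambda-\I_R.
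\]
In particular, $\Lambda\ge\I_R>0$. Divide by $\Lambda$ and take the supremum over each component separately.
\end{proof}

Let $d_{\rm BL}(\nu,\nu')$ be the supremum of $|\int\varphi\,d(\nu-\nu')|$ over $1$-Lipschitz functions $\varphi$ bounded by one.

\begin{lemma}\label{lem2}
With probability tending to one,
\[
\sup_td_{\rm BL}(\widehat\pi_t,\pi_t)\le L\alpha_n,\qquad\sup_t|\widetilde\theta(t)-\theta(t)|\le L^2r_n.
\]
\end{lemma}

\begin{proof}
Let $Z'=Ze^{-\Delta}$, where $\Delta=\Delta(x,t)$ is bounded, and let $z$ be large. Given $(x,t)$ and $Z'>z$, the excess $Z'-z$ has hazard rate $\exp\{\Delta+O(e^{-\rho ze^\Delta})\}$. The integrated hazard at this excess is standard exponential, and its logarithm has mean $-\gamma_E$. Hence
\begin{equation}
E[\chi(Z'-z)\mid x,t,Z'>z]=\Delta+O(e^{-\rho ze^\Delta}+n^{-1}),\label{A.3}\tag{A.3}
\end{equation}
where the last term accounts for the truncation in $\chi$.

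\step{1} Split the support of $\mu$ into $e^{O(z_1)}$ sets of diameter at most $e^{-z_1}$. Consider their $\nu_{Q,v}$-masses and the entries of $G_{Q,v}$ and $\zeta_{Q,v}$, for all $(Q,v)$. These are $e^{O(z_1)}$ averages of $n_1$ independent terms bounded by $e^{O(z_1)}$. By Hoeffding's inequality, with probability tending to one, all are within $n^{-1/4}$ of their means. We work on this event.

Fix $t\in Q$. By (\ref{A.1}), $\theta$ varies by $O(e^{-cz_1})$ on $Q$. Since $|x|\le|x|^2$, (\ref{A.3}) gives, for every grid point $v$,
\[
|\zeta_{Q,v}-G_{Q,v}(\theta(t)-v)|\le Ce^{-cz_1}(1+\tr G_{Q,v})\le\alpha_n(1+\tr G_{Q,v}).
\]
The criterion (\ref{2.5}) is therefore at least $|\theta(t)-v|$.

If $|\theta(t)-v|=O(\alpha_n)$, then by (\ref{2.2}) and (C.4) the mean of $\nu_{Q,v}$ has $\mu$-density $(c_0f)(x,t)+O(z_1\alpha_n)$. For such $v$, we get $d_{\rm BL}(\nu_{Q,v},\pi_t)\le L\alpha_n$, and the eigenvalues of $G_{Q,v}$ lie in $[c,C]$. The criterion is thus $O(\alpha_n)$ at the grid point nearest to $\theta(t)$. It follows that $|\bar\theta(t)-\theta(t)|\le C\alpha_n$, which also proves the first claim.

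\step{2} Condition on the first block. Since $z_2\alpha_n\to0$, we have $P(\bar Z_i>z_2\mid x,t)\asymp r_n^{1/\rho}$. By (\ref{A.3}), the responses of Stage 2 have conditional mean $x^\top\theta(t)+O(r_n)$.

Rescale a cube of Stage 2 to unit size and use the products of the $x_k$ with monomials as regressors. By (C.2) and (C.3), the expected unnormalized Gram matrix has all eigenvalues of order $n_1r_n^{q/s+1/\rho}\asymp r_n^{-2}$. Subtract from each response $x^\top$ times the Taylor polynomial of $\theta$. The residuals are $O(L)$ and have conditional mean $O(r_n)$. By Bernstein's inequality, except with probability $O(n^{-2})$, the Gram matrix has smallest eigenvalue at least $cr_n^{-2}$, and the sum of the regressors times the residuals is $O(L^{3/2}r_n^{-1})$. The least squares error is then $O(L^{3/2}r_n)$. A union bound over the at most $n$ cubes finishes the proof.
\end{proof}

\begin{lemma}\label{lem3}
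Fix $(a,\ell)$. Then $\sup_\T|\widehat\delta(t)/\delta_n(t;a,\ell)-1|\to0$ in probability. With probability tending to one, for all $t\in\T$,
\begin{equation}
\frac{|\widehat\theta_j(t)-\theta_j(t)|}{\widehat\delta(t)}\le\sum_k[\theta_k]_sb_k+\frac{\vartheta}{1+2\rho}\Big(\frac Aa+2\rho|U_t|\Big)+\frac CL,\label{A.4}\tag{A.4}
\end{equation}
where the random variables $U_t$ satisfy $\sup_\T|U_t|\le1+L^{-1/4}/2$. Moreover, $\sup_{t\in\T}P(|U_t|>\epsilon)\to0$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Condition on the first two blocks and on the event of Lemma \ref{lem2}. The ratio of $\int|x^\top v|^md\widehat\pi_t$ to $\int|x^\top v|^md\pi_t$ tends to one uniformly in $t$ and $v\ne0$. Lemma \ref{lem1} and (C.4) give the first claim. They also give $\widehat\delta\asymp r_n$, $|g|\le C$ and $\Lambda\ge c$.

With probability tending to one, all $\widetilde Z_i\le L^2$. We may thus replace $w_i(z)$ by $w_i(z)I(z\le L^2)$. This changes the integrals (\ref{A.2}) by a negligible $O(e^{-L^2})$ and ensures $|\xi_i|\le CL^2r_n$. Let $t$ be the center of a cell, and denote the factor multiplying the sum in (\ref{2.7}) by $\beta$. The definitions of $\widehat\delta$ and $\vartheta$ give
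\begin{equation}
\frac{N\kappa\widehat\delta^mh^q\widehat\I}{a^{1/\rho}}=d_n^2,\qquad\beta\,\frac{N\rho\,\widehat\delta^{m-1}h^q}{(1+\rho)a^{1/\rho}}=\frac1\Lambda.\label{A.5}\tag{A.5}
\end{equation}

\step{1} We first find the mean. Given the covariates of observation $i$, put $\Delta=X_i^\top(\theta-\widetilde\theta)(T_i)=O(L^2r_n)$. Let $\widetilde S$ and $\widetilde\lambda$ be the survival function and hazard rate of $\widetilde Z_i=Z_ie^{-\Delta}$. On the support of $w_i$, we have $z\le L^2$ and $e^{-\rho z}\le Cr_n$. There, (\ref{2.2}) gives
\[
\widetilde S(z)=c_0e^{-z}\{1+O(L^4r_n)\},\qquad\widetilde\lambda(z)-1=\Delta+\eta'(z)+O(L^4r_n^2),
\]
for some $\eta'$ with $|\eta'(z)|\le Ae^{-\rho z}$. The conditional mean of $\xi_i$ is
\[
\int w_i(\widetilde\lambda-1)\widetilde S\,dz=c_0\int w_i\{\Delta+\eta'+O(L^6r_n^2)\}e^{-z}dz.
\]
Apply (\ref{A.2}), and integrate over $X_i$ and $T_i=t+hu$. The resulting integrals of $x_k\psi(x^\top g(u))$ and $|x^\top g(u)|^m$ are taken against $\pi_{t+hu}(dx)\,du$. Both integrands are bounded and Lipschitz in $x$. Replacing $\pi_{t+hu}$ by $\widehat\pi_t$ therefore changes the integrals by $O(L^{q+1}\alpha_n)=O(L^{-3})$. Using (\ref{A.5}), we obtain
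\[
\Big|\beta NE\xi_i-\int K(u)^\top(\theta-\widetilde\theta)(t+hu)\,du\Big|\le\frac Aa\,\frac{\vartheta\widehat\delta}{1+2\rho}+\frac{Cr_n}L.
\]
Also, since $h^s=\widehat\delta$,
\[
\Big|\int K(u)^\top\theta(t+hu)\,du-\theta_j(t)\Big|\le\widehat\delta\sum_k[\theta_k]_sb_k.
\]
This proves (\ref{A.4}) at the centers, with $U_t=d_n^{-2}\sum_i(\xi_i-E\xi_i)$.

On a cube of Stage 2 rescaled to unit size, $\theta_j-\widetilde\theta_j$ is at most $L^2r_n$ in absolute value and has seminorm $O(r_n)$. By (\ref{A.1}), its oscillation on a cell is $O(L^2r_ne^{-cz_1})=O(r_n/L)$. Thus (\ref{A.4}) extends to $\T$, with $U_t$ constant on cells.

\step{2} We next bound $U_t$. Write
\[
\xi_i=\Big\{w_i(\widetilde Z_i)-\int_{-\infty}^{\widetilde Z_i}w_i\widetilde\lambda\,dz\Big\}+\int_{-\infty}^{\widetilde Z_i}w_i(\widetilde\lambda-1)\,dz.
\]
The first term is an integral against a compensated counting process and has conditional second moment $\int w_i^2\widetilde\lambda\widetilde S\,dz$. By the Cauchy--Schwarz inequality, that of the second term is at most $CL^6r_n^2\int w_i^2\widetilde S\,dz$. As in Step 1, (\ref{A.2}) and (\ref{A.5}) yield $NE\xi_i^2=d_n^2\{1+O(1/L)\}$. Bernstein's inequality gives
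\[
P(|U_t|>y)\le2\exp\{-y^2d_n^2(1-C/L)/2\},\qquad0<y\le2.
\]
This proves the last claim. There are at most $\exp(d_n^2/2+C\sqrt L)$ cells. For $y=1+L^{-1/4}/2$, the union bound is at most $2\exp(C\sqrt L-cL^{3/4})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For (i), insert $a=A$ and $\sum_k[\theta_k]_sb_k\le1-\vartheta$ into (\ref{A.4}).

We prove (ii) in four steps. The first three also prepare the proof of Theorem \ref{thm3}. We take $(a,\ell)=(A,H)$ for estimation and $(a,\ell)=(2A,H^*)$ for testing.

\step{1} Fix an interior point $t_0$ of $\T$, and let $\nu=f(\cdot,t_0)\mu$. By Lemma \ref{lem1}, there is a compactly supported feasible $g$ with objective value $\I'\le(1+\epsilon)\I_\infty(\nu,\ell)$. Let $\delta$ be $1-\epsilon$ times (\ref{2.4}) computed with $\nu$, and let $h=\delta^{1/s}$. Then
\[
d^2:=n\kappa a^{-1/\rho}\delta^mh^q\I'\le(1-\epsilon)d_n^2,\qquad d^2\asymp L.
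\]
Choose an even number $M\asymp(hL^2)^{-q}$ of points $t_l$ within distance $1/L$ of $t_0$ and at least $hL$ apart. Then $\log M\sim d_n^2/2$. Put $g_l=\pm\delta g((\cdot-t_l)/h)$, with the plus sign exactly when $l\le M/2$. These bumps have disjoint supports.

For $\omega\in\{-1,1\}^M$, write $g^\omega=\sum_l\omega_lg_l$. With $e_j$ the $j$th unit vector, define
\[
\begin{array}{lll}
\theta^\omega=g^\omega,&D^\omega=x^\top g^\omega&\text{for estimation},\\[2pt]
\theta^\omega=\tfrac12g^\omega+\tfrac12e_j\sum_lg_{l,j},\quad&D^\omega=\tfrac12x^\top g^\omega\quad&\text{for testing}.
\end{array}
\]
Let $\clip(D,b)=\max\{-b,\min(b,D)\}$ and $\rho'=\rho\exp(\sup_{\omega,x,t}|x^\top\theta^\omega(t)|)=\rho+O(\delta)$. Under $P_\omega$, let the design density be $f$, and let $\log Y$ be positive with hazard rate
\[
\exp\{x^\top\theta^\omega(t)-\clip(D^\omega(x,t),Ae^{-\rho'v})\},\qquad v>0.
\]

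\step{2} We check that $P_\omega\in\mathcal P_f$. A pair of points that involves at most one bump obeys the H\"older bound (C.1) by scaling. For points in two different bumps, the H\"older quotient is $O(L^{s_0-s})\to0$. Thus (C.1) holds.

With $z=ve^{x^\top\theta^\omega}$, we have $\eta=-\clip(D^\omega,Ae^{-\rho'v})$ and $\rho z\le\rho'v$. This gives (\ref{2.2}), with
\[
\log c_0=-e^{x^\top\theta^\omega}W(D^\omega),\qquad W(D)=\int_0^\infty\big(e^{-\clip(D,Ae^{-\rho'v})}-1\big)dv.
\]
Choose $\varsigma<\varsigma'<\min(s,1)$. Then $W(0)=0$ and
\[
|W(D)-W(D')|\le C\int_0^\infty\min(|D-D'|,2Ae^{-\rho v})\,dv\le C|D-D'|^{\varsigma/\varsigma'}.
\]
The $\varsigma'$-H\"older norms in $t$ of $\theta^\omega$ and $D^\omega$ are $O(\delta h^{-\varsigma'})=o(1)$. Hence $c_0\to1$ in $\varsigma$-H\"older norm, uniformly in $x$ and $\omega$. This gives (C.2) and (C.4). It also shows that, under every $P_\omega$,
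\begin{equation}
\delta/\delta_n(t_l;a,\ell)\to1-\epsilon\quad\text{uniformly in $l$ and $\omega$}.\label{A.6}\tag{A.6}
\end{equation}

\step{3} Changing $\omega_l$ from $-1$ to $1$ adds $\iota w_l$ to the log hazard rate, where $\iota=2$ for estimation, $\iota=1$ for testing, and
\[
w_l(v;x,t)=\sgn(x^\top g_l(t))\,(|x^\top g_l(t)|-ae^{-\rho'v})_+.
\]
Put $\sigma_l^2=\sum_{i=1}^n\int_0^\infty w_l(v;X_i,T_i)^2e^{-v}dv$. By (\ref{A.2}) with $\rho'$, and since $\delta^{1/\rho'-1/\rho}\to1$, its mean is $d^2+o(L)$. Its summands are $O(\delta^2)$, so Bernstein's inequality gives $\max_l|\sigma_l^2-d^2|=o(L)$ with probability tending to one. The design has the same law for all $\omega$, and we condition on a design with this property.

The responses in different bumps are now independent. Let $P_l^\pm$ be the two possible laws in bump $l$, and let $\mathcal R_l=dP_l^+/dP_l^-$. Two densities $p_\pm$ with hazard rates $\lambda_\pm=1+O(\delta)$ and survival functions $S_\pm$ satisfy, for fixed $b$,
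\[
\int p_+^bp_-^{1-b}=1+\int\{\lambda_+^b\lambda_-^{1-b}-b\lambda_+-(1-b)\lambda_-\}S_+^bS_-^{1-b}\,dv.
\]
In our case the expression in braces is $\{b(b-1)/2+O(\delta)\}\iota^2w_l^2$. For $v\le L^2$, we have $S_+^bS_-^{1-b}=e^{-v}\{1+o(1)\}$, and the range $v>L^2$ contributes $O(e^{-L^2/2})$. Multiplying over the observations gives, uniformly in $l$,
\begin{equation}
\log E_l^-\mathcal R_l^b=\tfrac12b(b-1)\iota^2d^2+o(L).\label{A.7}\tag{A.7}
\end{equation}

\step{4} Let $\iota=2$, and let $E_l^\circ$ be expectation under the law proportional to $\mathcal R_l^{1/2}dP_l^-$. By (\ref{A.7}), $\log E_l^\circ\mathcal R_l^{\pm b}=2b^2d^2+o(L)$ for each fixed $b>0$. Jensen's inequality gives $E_l^\circ|\log\mathcal R_l|\le2bd^2+o(L)$. As $b$ is arbitrary, this expectation is $o(L)$. A second use of Jensen's inequality gives
\[
\int\min(dP_l^+,dP_l^-)=E_l^-\mathcal R_l^{1/2}\cdot E_l^\circ e^{-|\log\mathcal R_l|/2}\ge e^{-d^2/2-o(L)}.
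\]
Under the uniform prior on $\omega$, no rule can therefore recover all $M$ signs with probability greater than $(1-\frac12e^{-d^2/2-o(L)})^M$. This tends to zero because $d^2\le(1-\epsilon)d_n^2$. An estimator with error below $\delta$ at every $t_l$ recovers all the signs. By (\ref{A.6}), (ii) follows with $2\epsilon$ in place of $\epsilon$, which suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By dilation, the infimum of $\int|\varphi|^m$ subject to $\varphi(0)=1$ and $[\varphi]_s\le\ell_j$ is $\ell_j^{-q/s}E_0$. It is positive by Lemma \ref{lem1} with $p=0$. For every $g$, we have $\int|x^\top g(u)|^md\pi_t\ge J(t)|g_j(u)|^m$, which gives the left inequality.

If $v_j=1$ and $|v_k|\ell_j\le\ell_k$ for all $k$, then $g=v\varphi$ is feasible for every such $\varphi$. Hence
\[
\I_\infty(\pi_t,\ell)\le\ell_j^{-q/s}E_0\int|x^\top v|^md\pi_t.
\]
The choice $v=e_j$ gives the right inequality, and $v=v(t)$ gives the stated equality on the left. The orthogonality conditions say that $e_j$ minimizes the convex function defining $J(t)$, in which case the two bounds coincide. If one of them fails, a small change of the corresponding $v_k$ makes the right inequality strict.

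For $s\le1$, every $\varphi$ in the definition of $E_0$ satisfies $|\varphi(u)|\ge(1-|u|^s)_+$. This lower bound is itself admissible, and integration in polar coordinates gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) Under either null hypothesis, $[\theta_j]_s=0$. By (\ref{A.4}) with $a=2A$, all the intervals then contain the true constant with probability tending to one.

For a general $P\in\mathcal P$ and a nonrandom $t$, we have $U_t=o_P(1)$. Lemmas \ref{lem3} and \ref{lem1}(c) give
\[
|\widehat\theta_j(t)-\theta_j(t)|+\widehat c(t)\le\widehat\delta(t)\Big\{\sum_kH_k^*b_k+\vartheta+o_P(1)\Big\}\le\{1+o_P(1)\}\delta_n^*(t).
\]
With probability tending to one, the interval at $t$ thus lies inside the nonrandom closed interval $\theta_j(t)\pm(1+\epsilon/2)\delta_n^*(t)$. At distance at least $1+\epsilon$ from ${\rm H}_{0{\rm Z}}$, one of these nonrandom intervals misses zero. At distance at least $1+\epsilon$ from ${\rm H}_{0{\rm C}}$, they have no common point, so two of them are disjoint. Applying the display at these one or two points proves (i).

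(ii) Use the testing family in Steps 1--3 of the proof of Theorem \ref{thm1}. The law with all $\omega_l=-1$ has $\theta_j\equiv0$ and satisfies both null hypotheses. Form an alternative by changing one sign with $l\le M/2$ and one with $l>M/2$. Then $\theta_j$ takes the values $\delta$ and $-\delta$. By (\ref{A.6}), the distance from either null hypothesis is eventually at least $1-2\epsilon$.

Choose the two indices uniformly. Given the design, the likelihood ratio of the mixture to the null law is the product of the independent averages
\[
\frac2M\sum_{l\le M/2}\mathcal R_l\qquad\text{and}\qquad\frac2M\sum_{l>M/2}\mathcal R_l.
\]
For independent centered variables and $1\le b\le2$, we have $E|\sum V_l|^b\le2\sum E|V_l|^b$ (von Bahr and Esseen 1965). Fix $b\in(1,2]$ with $b(1-\epsilon)<1$. By (\ref{A.7}), the $b$th absolute central moment of each average is at most
\[
CM^{1-b}\max_lE_l^-\mathcal R_l^b=\exp\{(b-1)(bd^2-d_n^2)/2+o(L)\}\to0.
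\]
The product thus tends to one in mean. The total variation distance between the mixture and the null law tends to zero, which proves (ii) with $2\epsilon$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $\delta=b\bar r_n$ if $\tau<m$ and $\delta=br_n$ if $\tau>m$, and put $h=\delta^{1/s}$. The constants below do not depend on $b$.

\step{1} Let $\tau<m$. Under ${\rm H}_{0{\rm Z}}$, the index $\gamma$ is bounded, so the test rejects with probability at most $Cne^{-cL^2}\to0$.

Suppose that $|\theta_j(t_0)|\ge\delta$ for some $t_0\in\T$. On $\Omega_1$, the function $\varphi(u)=\theta_j(t_0+hu)/\delta$ has $\sup|\varphi|\ge1$ and $[\varphi]_s\le H_j$. By (\ref{A.1}), $[\varphi]_{\min(s,1)}\le C\sup|\varphi|$. Looking near a maximizer of $|\varphi|$, we find a set of volume at least $ch^q$ on which $|\theta_j|\ge\delta/2$.

An observation with $T$ in this set, $X_j\theta_j(T)\le-3\log L$ and $Z>B$ has $\log Y\ge cL^3>L^2$. Each observation has these properties with probability at least $ch^q(\delta/\log L)^\tau=cb^{\tau+q/s}/n$. The Type II error probability is therefore at most $\exp(-cb^{\tau+q/s})$.

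\step{2} For the lower bounds, take $f=1$. Under the null law, let $\theta=0$ and let $\log Y$ be standard exponential. Fix a smooth compactly supported $\varphi$ with $|\varphi|\le\varphi(0)=1$ and $[\varphi]_s\le H_j$. Choose $M\asymp h^{-q}$ points $t_l\in\T$ such that the bumps $\delta\varphi((\cdot-t_l)/h)$ have disjoint supports.

Under $P_l$, let $\theta_j$ be the $l$th bump, and let the other coefficients vanish. With $D=x_j\theta_j(t)$, let $Z>0$ have log hazard rate $-\clip(D,A'e^{-\rho z})$. A sufficiently small fixed $A'\in(0,A]$ ensures (C.2).

The hazard rate $\lambda$ of $\log Y$ lies between $1$ and $e^D$, and it equals one where $A'e^{-\rho z}\ge|D|$. The Kullback--Leibler divergence from the null law, given $(x,t)$, is thus
\begin{align*}
\int_0^\infty(\lambda\log\lambda-\lambda+1)S(z)e^{-D}dz&\le C\min(|D|,1)^{1/\rho}(e^{-D}-1+D)\\
&\le C\min(|D|,1)^me^{|D|}.
\end{align*}
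The probability that some observation has $|D|>\frac12\log L$ is at most $Cnh^q(\delta/\log L)^\tau$. Outside this event, the total conditional divergence has expectation at most
\[
Cnh^q\big(\delta^{\min(\tau,m)}+\sqrt L\,\delta^\tau\big).
\]
Let $\mathcal R_l$ be the likelihood ratio of the sample. Given the design, $E_l(\log\mathcal R_l)_+$ exceeds the divergence by at most one. Since $\log M\asymp L$, Markov's inequality gives, in both cases,
\[
\varepsilon:=\max_lP_l(\mathcal R_l>\sqrt M)\le Cb^{\min(\tau,m)+q/s}+o(1).
\]
Under the null law and given the design, the variables $\mathcal R_lI(\mathcal R_l\le\sqrt M)$ are independent, with variances at most $\sqrt M$. Hence
\[
E\Big|M^{-1}\sum_l\mathcal R_l-1\Big|\le M^{-1/4}+2\varepsilon.
\]
It follows that ${\rm E}_n(\delta)\ge1-\varepsilon-o(1)$. Letting $n\to\infty$ and then $b\downarrow0$ completes the proof.
\end{proof}

\end{document}
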